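# Minimax Rates for Learning Gradients under Unknown Designs with Bounded Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates for derivatives of a regression function usually require a design density that is bounded away from zero. We assume only that the design $\nu$ on $[0,1]^d$ has a density bounded from above, and we measure the error in $L_p(\nu)$, $1\le p<\infty$. For $s$-Hölder regression functions with $s>1$, and noise with a bounded conditional moment of order $\max\{p,2\}$, we show that the minimax $p$-th power risk for the gradient is $n^{-a+o(1)}$, where
$$a=\min\Big\{\frac{p(s-1)}{2s+d},\ \frac13,\ \frac{s+1}{s+d+2}\Big\}.$$
The exponent is attained by a linear method that depends only on $s$. If the design is known, the third term disappears. Hence not knowing the design can cost a power of $n$. For $p=2$ this happens exactly if $3+4/d<s<(d-1)/2$.

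## 1. Introduction

Let $D=((x_k,y_k))_{k=1}^n$ be an independent sample from a distribution $P$ on $X\times\mathbb R$, where $X=[0,1]^d$. We write $\nu$ for the marginal distribution on $X$, also called the design, and $f_P^*$ for the regression function. The optimal exponent for learning a smooth $f_P^*$ in $L_2(\nu)$ can be reached without any assumption on $\nu$, see [7]. In this paper we ask what can be learned about the gradient, that is, we study
$$\int_X|g_D-\nabla f_P^*|^p\,\mathrm d\nu \tag{1}$$
for learning methods $D\mapsto g_D$.

If the density of $\nu$ is bounded from above and below, the answer goes back to Stone [13]: for smoothness $s$, the optimal order of (1) is $n^{-p(s-1)/(2s+d)}$. Fischer and Steinwart [5] proved that regularized least squares attains the corresponding Sobolev norm rates. In the journal version this includes the case $s\le d/2$, in which the Sobolev space containing the target is not a reproducing kernel Hilbert space. Hou and Li [8] recently treated Hölder classes. All these results need the lower bound on the density. Gaïffas [6] and Antoniadis et al. [1] allow a univariate density to have zeros of a prescribed order, but study the function itself under pointwise or unweighted losses.

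We remove the lower bound on the density and put nothing in its place. Some upper bound is needed, since a design on a hyperplane says nothing about the normal derivative. For every dimension, every $s>1$ and every $1\le p<\infty$ we determine the minimax exponent of (1), see Table 1.

| publication | design density | design known | exponent for $p=2$ |
|---|---|---|---|
| [13], [5], [8] | bounded above and below | no | $\frac{2(s-1)}{2s+d}$ |
| Theorem 3.5 | bounded above | yes | $\min\{\frac{2(s-1)}{2s+d},\frac13\}$ |
| Theorems 3.3 and 3.4 | bounded above | no | $\min\{\frac{2(s-1)}{2s+d},\frac13,\frac{s+1}{s+d+2}\}$ |

*Table 1: Exponents of the squared gradient error, ignoring factors $n^{o(1)}$. In [5] the smoothness is of Sobolev type, in all other cases of Hölder type.*

The exponent $1/3$ has an elementary cause, namely a design that contains a thin slab. The third exponent is the main finding. It can be active only for $s<(d-1)/2$, and it is absent if the design is known. In this range the design can be arranged so that the normal derivative is identified well by the population but not by the sample.

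The closest mechanism we know of occurs in the estimation of the noise variance and related functionals, see Robins et al. [11] and Shen et al. [12]. For variance estimation under a rough random design, Aronow and Lopatto [2] recently identified the minimax exponent. Two ideas belong to this line of work: exploiting unusually close pairs of design points, and concealing a signal by randomizing the design. Our learning method is the minimax linear method of Donoho [4], applied at each point, and the duality between moment matching and polynomial approximation goes back to Lepski et al. [9].

The new ingredients are the following. For the upper rates, we show that *every* bounded density produces enough informative pairs, whatever the geometry of its support. For the lower rates, we give a dual argument that matches all moments up to any fixed order.

Section 2 fixes the notation and the learning method, and Section 3 contains the results. Section 4 works out the case $p=2$. The proofs are given in Section 5, and the standard tools they use are stated in the appendix.

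## 2. Preliminaries

**Setting.** We fix $d\ge1$, $s>1$ and $1\le p<\infty$, and put $d':=d-1$. The Euclidean norm is denoted by $|\cdot|$. A *learning method* maps $D$ to a vector field $g_D:X\to\mathbb R^d$ such that $(D,x)\mapsto g_D(x)$ is measurable. We do not require $g_D$ to be a gradient.

**Hölder Spaces.** Let $\ell\ge1$ be the largest integer strictly smaller than $s$. The norm $\|f\|_{C^s}$ is the maximum of the supremum norms of $\partial^\alpha f$, $|\alpha|\le\ell$, and the $(s-\ell)$-Hölder constants of $\partial^\alpha f$, $|\alpha|=\ell$. Its unit ball $\mathbb B$ is compact in $C^\ell(X)$. We write $\mathcal P$ for the polynomials on $\mathbb R^d$ of degree at most $\ell$, and $J:=\dim\mathcal P$. If $T\in\mathcal P$ is the Taylor polynomial of $f$ at $x_0$, then
$$|\partial^\alpha(f-T)(x)|\le C\|f\|_{C^s}|x-x_0|^{s-|\alpha|},\qquad|\alpha|\le\ell. \tag{2}$$

**Learning Method.** For $x\in X$ and $i=1,\dots,d$ we define
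$$v_i(x):=\operatorname*{argmin}_{v\in\mathbb R^n}\Big\{\sup_{f\in\mathbb B}\Big|\partial_if(x)-\sum_{k=1}^nv_kf(x_k)\Big|^2+|v|^2\Big\},\qquad \hat g_{D,i}(x):=\sum_{k=1}^nv_{i,k}(x)\,y_k. \tag{3}$$
The objective is strongly convex in $v$ and jointly continuous in $(v,x,x_1,\dots,x_n)$. Hence the minimizer is unique and continuous, and $D\mapsto\hat g_D$ is a learning method. It depends on no parameter other than $s$.

## 3. Assumptions and Results

**Assumptions.** We first describe the designs and then the joint distributions.

**3.1 Assumption (Designs).** Let $G>1$. By $\mathfrak N$ we denote the set of probability measures on $X$ that have a Lebesgue density $\rho\le G$.

**3.2 Assumption (Joint distributions).** Let $B,\sigma>0$ and $\bar p:=\max\{p,2\}$. By $\mathfrak P$ we denote the set of distributions $P$ on $X\times\mathbb R$ such that

(i) $\nu:=P_X\in\mathfrak N$,

(ii) $f_P^*$ has a version with $\|f_P^*\|_{C^s}\le B$,

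(iii) $\int|y-f_P^*(x)|^{\bar p}\,P(\mathrm dy|x)\le\sigma^{\bar p}$ for $\nu$-almost all $x$.

The gradient of a $C^1$-function vanishes almost everywhere on its zero set. Therefore $\nabla f_P^*$ is well-defined $\nu$-almost everywhere. We write $\mathcal R_{n,P}(g)$ for the expectation of (1) under $P^n$, and we put
$$a^*:=\min\Big\{\frac{p(s-1)}{2s+d},\frac13\Big\},\qquad a:=\min\Big\{a^*,\frac{s+1}{s+d+2}\Big\}.$$
All constants may depend on $d,s,p,G,B,\sigma$.

**Upper Rates.** The first theorem holds uniformly over all designs in $\mathfrak N$.

**3.3 Theorem (Gradient Learning Rates).** *For every $\varepsilon>0$ there is a $C>0$ such that the method (3) satisfies, for all $n\ge1$,*
$$\sup_{P\in\mathfrak P}\mathcal R_{n,P}(\hat g)\le Cn^{-a+\varepsilon}.$$

**Lower Rates.** The exponent $a$ cannot be improved.

**3.4 Theorem (Minimax Lower Rates).** *For every $\varepsilon>0$ there is a $c>0$ such that, for all sufficiently large $n$,*
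$$\inf_g\sup_{P\in\mathfrak P}\mathcal R_{n,P}(g)\ge cn^{-a-\varepsilon},$$
*where the infimum runs over all learning methods.*

**Known Designs.** If the learning method may depend on $\nu$, the third exponent disappears.

**3.5 Theorem (Minimax Rates for Known Designs).** *There are $c,C>0$ such that, for all sufficiently large $n$,*
$$cn^{-a^*}\le\sup_{\nu\in\mathfrak N}\ \inf_g\ \sup_{P\in\mathfrak P,\,P_X=\nu}\mathcal R_{n,P}(g)\le C(\log n)^{1+p/2}\,n^{-a^*}.$$

**Discussion.** The inequality $\frac{s+1}{s+d+2}<\frac13$ is equivalent to $s<\frac{d-1}2$. Thus knowing the design does not change the exponent if $s\ge\frac{d-1}{2}$, and in particular not in the reproducing kernel range $s>d/2$. For $1<s<\frac{d-1}2$ it does change the exponent as soon as $p$ is large enough.

Theorem 3.4 remains true if (ii) is replaced by bounds on the supremum norm and the $L_2$-Sobolev norm of order $s$, as in [5]. Indeed, such a class contains a Hölder ball of every order $s'>s$, and $a$ is continuous in $s$.

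We determine exponents and leave the subpolynomial factors open. The lower bound for the third exponent uses two-valued responses, so it is not a statement about the submodel with Gaussian noise. We also do not treat derivatives of higher order or adaptation to $s$.

## 4. Example: Squared Loss

For $p=2$ a short calculation gives $\frac{s+1}{s+d+2}<\frac{2(s-1)}{2s+d}$ if and only if $s>3+\frac4d$. The theorems above therefore yield the following picture.

**4.1 Corollary (Squared Loss).** *Let $p=2$. If $d\le8$, then $a=a^*$. This exponent equals $\frac{2(s-1)}{2s+d}$ for $s\le\frac32+\frac d4$ and $\frac13$ otherwise. If $d\ge9$, then*
$$a=\begin{cases}\frac{2(s-1)}{2s+d}&\text{for }1<s\le3+\frac4d,\\[2pt] \frac{s+1}{s+d+2}&\text{for }3+\frac4d<s<\frac{d-1}2,\\[2pt] \frac13&\text{for }s\ge\frac{d-1}2,\end{cases}$$
*and $a<a^*$ holds exactly in the second case.*

For instance, let $d=20$ and $s=6$. Stone's exponent $5/16$ is attainable for every known design in $\mathfrak N$, while the minimax exponent for an unknown design is $1/4$.

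The following informal count explains the exponents and is not used in the proofs. A slab of thickness $\delta$ contains about $N=n\delta$ points, and a unit normal slope changes the responses by $\delta$. Hence the slope is invisible if $N\delta^2\approx1$, which gives $\delta\approx n^{-1/3}$.

The tangential spacing of the points is $r=N^{-1/d'}$, so they determine the tangential slope only up to $r^{s-1}$. A pair of points thus reveals the normal slope only if its tangential distance is below $\delta r^{1-s}$. There are about $N^{s+1}\delta^{d'}$ such pairs, and $N^{s+1}\delta^{d'}\delta^2\approx1$ gives $\delta\approx n^{-(s+1)/(s+d+2)}$.

## 5. Proofs

The constants $c,C>0$ may change from line to line. They never depend on $n$ or $P$.

### Upper Rates

For a non-empty $\mathcal K\subseteq\mathbb B$ that is closed in $C^\ell(X)$, put $\omega_{\mathcal K}(x):=\sup_{f\in\mathcal K}|\nabla f(x)|$. Note that $\omega_{\mathcal K}\le\sqrt d$. We write $\omega_D$ and $\omega_\nu$ for the functions that belong to
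$$\mathcal K_D:=\Big\{f\in\mathbb B:\sum_{k=1}^nf(x_k)^2\le1\Big\}\qquad\text{and}\qquad\mathcal K_\nu:=\big\{f\in\mathbb B:n\|f\|_{L_2(\nu)}^2\le1\big\}.$$

**5.1 Lemma (Pointwise Error).** *For $P\in\mathfrak P$ and $x\in X$ we have*
$$\mathbb E\big(|\hat g_D(x)-\nabla f_P^*(x)|^p\,\big|\,x_1,\dots,x_n\big)\le C\,\omega_D(x)^p.$$

*Proof.* Equip $C^s\times\mathbb R^n$ with the maximum of the two norms. On the subspace of pairs $(f,(f(x_k))_k)$, the functional $\partial_if(x)$ has norm at most $\omega_D(x)$. By the Hahn–Banach theorem, there is a $v\in\mathbb R^n$ with
$$\sup_{f\in\mathbb B}\Big|\partial_if(x)-\sum_kv_kf(x_k)\Big|+|v|\le\omega_D(x).$$
Hence the minimum in (3) is at most $\omega_D(x)^2$. The conditional bias of $\hat g_{D,i}(x)$ is therefore at most $B\omega_D(x)$. By the Marcinkiewicz–Zygmund inequality, the stochastic part has conditional $L_{\bar p}$-norm at most $C\sigma|v_i(x)|\le C\sigma\omega_D(x)$. □

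Next we bound the level sets of $\omega_{\mathcal K}$ cube by cube. For a dyadic cube $Q=x_Q+hX$ we put
$$f_Q(x):=h^{-s}f(x_Q+hx),\qquad\rho_Q(x):=G^{-1}\rho(x_Q+hx)\le1.$$
For $f\in\mathbb B$, let $U_f\in\mathcal P$ be the Taylor polynomial of $f_Q$ at $0$, with its coefficients rounded to integers. These coefficients are bounded by $2h^{-s}$. By (2), there is a $B_0=B_0(d,s)$ with
$$f_Q=U_f+e,\qquad\|e\|_{C^s}\le B_0. \tag{4}$$

**5.2 Lemma (Localization).** *There is a $C_*=C_*(d,s)\ge\sqrt d$ such that, for all $K\ge1$,*
$$\nu\big(Q\cap\{\omega_{\mathcal K}>C_*Kh^{s-1}\}\big)\le Ch^d\sup_{f\in\mathcal K}\ \max_{i,\pm}\int_{\{\pm\partial_iU_f\ge K\}}\rho_Q .$$

*Proof.* Apply Lemma A.1 to the Taylor polynomials at $x_Q$ of the functions in $\mathcal K$. This gives at most $J$ functions $f_j\in\mathcal K$ with the following property: for each $f\in\mathcal K$ there are $|c_j|\le1$ such that $f-\sum_jc_jf_j$ has a vanishing Taylor polynomial. By (2) and (4), we obtain
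$$\omega_{\mathcal K}(x_Q+hx)\le h^{s-1}\Big(C+\sum_j|\nabla U_{f_j}(x)|\Big),\qquad x\in X.$$
If $C_*$ is large and the left-hand side exceeds $C_*Kh^{s-1}$, then $|\partial_iU_{f_j}(x)|\ge K$ for some $i$ and $j$. A union bound finishes the proof. □

Let $h_n$ be the smallest number of the form $2^{-k}$ with $h_n\ge n^{-1/(2s+d)}$. Splitting the range of $\omega_{\mathcal K}$ gives
$$\int\omega_{\mathcal K}^p\,\mathrm d\nu\le CK^p\Big(h_n^{p(s-1)}+\sum_{h=2^{-k}\in[h_n,1]}h^{p(s-1)}\,\nu\big(\omega_{\mathcal K}>C_*Kh^{s-1}\big)\Big). \tag{5}$$
This already suffices if the design is known.

*Proof of the upper bound in Theorem 3.5.* Let $K:=B_0+1$ and $f\in\mathcal K_\nu$, and let $m$ be the $\rho_Q$-mass of $\{\partial_1U_f\ge K\}$. This set meets each line parallel to the first axis in at most $\ell$ intervals, and $\partial_1f_Q\ge1$ on them. Its subset on which $|f_Q|\le m/(4\ell)$ thus has Lebesgue measure at most $m/2$. Consequently,
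$$cm^3\le\int f_Q^2\,\rho_Q\le(nh^{2s+d})^{-1}.$$
The same holds for the other coordinates and signs. Lemma 5.2 gives $\nu(\omega_\nu>C_*Kh^{s-1})\le C(nh^{2s+d})^{-1/3}$. Inserted into (5), this bound makes each summand a power of $h$, which is largest at $h=1$ or $h=h_n$. Hence $\int\omega_\nu^p\,\mathrm d\nu\le Cn^{-a^*}\log n$.

For $x\in X$, let $w\in L_2(\nu)$ minimize
$$\sup_{f\in\mathbb B}\Big|\partial_if(x)-\int fw\,\mathrm d\nu\Big|^2+\frac{\|w\|_{L_2(\nu)}^2}n.$$
The minimizer depends continuously on $x$. As in Lemma 5.1, the minimum is at most $\omega_\nu(x)^2$. So $y_kw(x_k)$ has variance at most $Cn\omega_\nu(x)^2$, and its mean is within $B\omega_\nu(x)$ of $\partial_if_P^*(x)$.

We now use the median of means [10]. Split the sample into $\lceil4\log n\rceil$ blocks of equal size, discarding any remainder. Take the median of the block means of $y_kw(x_k)$ and clip it to $[-B,B]$. By Chebyshev's inequality, each block mean has error at most $C\sqrt{\log n}\,\omega_\nu(x)$ with probability at least $7/8$. By Hoeffding's inequality, the median has this property with probability at least $1-1/n$. The $p$-th moment of the error is thus at most $C(\log n)^{p/2}\omega_\nu(x)^p+C/n$, and integration over $x$ completes the proof. □

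For unknown designs, the lower bound on $\int f_Q^2\rho_Q$ has to be replaced by a lower bound on the empirical norm that is uniform in the function $e$ from (4). For the rest of this subsection we fix $\varepsilon\in(0,1)$ and put
$$K:=n^\varepsilon,\qquad\kappa:=\sqrt K.$$
Constants may now depend on $\varepsilon$, and all statements are meant for sufficiently large $n$.

We need some geometric terminology. Let $R\subseteq X$ be a closed axis-parallel box whose sections orthogonal to the first axis have volume at most $A_R$. Let $V\in\mathcal P$, and let $\varphi$ be a map with at most $J+d$ components in $\mathcal P$ such that $|\partial_1\varphi|\le1$ on $R$. Put $S:=\{x\in R:\partial_1V(x)\ge K/2\}$. Finally, let $\mu$ be a measure with Lebesgue density at most $1$, and let $\mu_F$ be its normalized restriction to a set $F$.

A *cell of width $\tau$* is a Borel set $F\subseteq S$ with $\mu(F)>0$ such that $\varphi(F)$ lies in a ball of radius $5\tau$ and $V(F)$ lies in a closed interval of length $2K\tau$. The cell is *spread* if $\mu_F(V^{-1}(I))\le1/2$ for every closed interval $I$ of length $2\kappa\tau$. If $F$ is spread, then two independent points $x,\tilde x\sim\mu_F$ satisfy
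$$|V(x)-V(\tilde x)|>\kappa\tau\qquad\text{and}\qquad|\varphi(x)-\varphi(\tilde x)|\le10\tau \tag{6}$$
with probability at least $1/2$. The next lemma finds spread cells. It is essential that their number grows with exponent $d'$ and not $d$.

**5.3 Lemma (Spread Cells).** *Let $F_0$ be a cell of width $\tau_0$ with $\mu(F_0)\ge mA_R$, where $m\ge\tau_0n^{-2}$. Put $\tau_k:=\tau_0\kappa^{-k}$. Then there are $k^*\ge0$ and, for $0\le k\le k^*$, families $\mathcal F_k$ of disjoint cells of width $\tau_k$ contained in $F_0$ such that*
$$\sum_{F\in\mathcal F_k}\mu(F)\ge c\,\mu(F_0),\qquad\#\mathcal F_k\le C(\tau_0/\tau_k)^{d'},\qquad\tau_k\ge cm,$$
*and all cells in $\mathcal F_{k^*}$ are spread. The constants depend only on $d$, $s$ and $\varepsilon$.*

*Proof.* A *segment* is a connected component of the intersection of $S$ with a line parallel to the first axis. Each such line contains at most $\ell$ segments, and $V$ increases along a segment at rate at least $K/2$. We construct the families so that no segment meets two cells of the same family. Each segment then meets the union of $\mathcal F_k$ in a set of length at most $4\tau_k$, so that
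$$\sum_{F\in\mathcal F_k}\mu(F)\le4\ell\tau_kA_R. \tag{7}$$

Start with $\mathcal F_0:=\{F_0\}$. If the spread cells carry at least half of the mass of $\mathcal F_k$, keep only these and stop. Otherwise discard the spread cells. For each remaining cell $F$ there is a closed interval $I$ of length $2\kappa\tau_k=2K\tau_{k+1}$ such that $F':=F\cap V^{-1}(I)$ has more than half of the mass of $F$.

For $x\in F'$, let $\pi(x)$ be the lower endpoint of the intersection of $V^{-1}(I)$ with the segment through $x$. Then $|x-\pi(x)|\le4\tau_{k+1}$, and hence $|\varphi(x)-\varphi(\pi(x))|\le4\tau_{k+1}$.

Consider the lower endpoints of the intersections of all segments with $V^{-1}(I)$. They form a semialgebraic set whose complexity is bounded in terms of $d$ and $s$. This set has at most $\ell$ points on each line parallel to the first axis, so its dimension is at most $d'$. Its image under $\varphi$ also has bounded complexity and dimension at most $d'$. Moreover, $\varphi(\pi(F'))$ lies in a ball of radius $9\tau_k$. By Theorem A.2, it is covered by $C_1\kappa^{d'}$ balls of radius $\tau_{k+1}$, where $C_1=C_1(d,s)$.

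Partition $F'$ according to the first of these balls that contains $\varphi(\pi(x))$, and drop the pieces of mass zero. The remaining pieces are cells of width $\tau_{k+1}$. Since $\pi$ is constant on segments, no segment meets two of them. Collecting the pieces over all $F$ defines $\mathcal F_{k+1}$.

By construction, $\mathcal F_k$ has mass at least $4^{-k}\mu(F_0)$ and at most $(C_1\kappa^{d'})^k$ elements, where the last family may lose another factor $2$ in mass. Together with (7) this gives $4^{-k}m\le4\ell\tau_k$, and so $(\kappa/4)^k\le4\ell n^2$. For large $n$ the construction therefore stops after at most $12/\varepsilon$ steps. All assertions follow. □

The following theorem is the main step towards the upper rates.

**5.4 Theorem (Empirical Lower Bound).** *Let $\mu$ be a measure on $X$ with Lebesgue density at most $1$, let $0<M\le Gn$, and let $\Pi$ be a Poisson process with intensity $M\mu$. For $U\in\mathcal P$ put*
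$$m:=\mu(\partial_1U\ge K),\qquad N:=Mm,\qquad Z:=K^{-sd'-1}\,N\min\{1,m^{d'}N^s\}.$$
*If $Z\ge1$, then with probability at least $1-e^{-Z}$ we have*
$$\inf_{\|e\|_{C^s}\le B_0}\ \sum_{x\in\Pi}(U+e)(x)^2\ge m^2Z.$$

*Proof.* The condition $Z\ge1$ implies $N\ge K^{sd'+1}$ and $m\ge1/(Gn)$. Let $L=L(d,s)$ be the number from Theorem A.3 for the accuracy $1/(2J+2)$. We say that a finite set of points is a *certificate* if for every $e$ with $\|e\|_{C^s}\le B_0$ it contains a point at which $|U+e|\ge m/4$. We prove the following claim.

*There are disjoint sets $F$ of total mass at least $cm$, each with $M\mu(F)\ge1$, such that $L+2$ independent points drawn from $\mu_F$ form a certificate with probability at least*
$$\pi_0:=cK^{-sd'}\min\{1,m^{d'}N^s\}.$$

The claim implies the theorem. Indeed, the restriction of $\Pi$ to $F$ contains a superposition of $\lfloor M\mu(F)\rfloor$ independent Poisson processes with intensity $\mu_F$. Altogether we obtain at least $cN$ independent processes, each of which contains a certificate with probability at least $c\pi_0$. By Chernoff's inequality, $\Pi$ contains at least $cKZ$ disjoint certificates with probability at least $1-e^{-cKZ}$. Each of them contributes at least $m^2/16$ to the sum, and $K\to\infty$ absorbs the constants.

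*Step 1: Coarse cells.* If $\{\partial_1U\ge K,\ |U|>K\}$ has mass at least $m/2$, this single set proves the claim, because $|U+e|\ge K-B_0\ge1$ on it. Otherwise we apply Lemma 5.3 with
$$R=X,\quad V=U,\quad\varphi(x)=x,\quad\tau_0=d,\quad F_0=\{\partial_1U\ge K,\ |U|\le K\},$$
and with $m/2$ in place of $m$. Put $r:=KN^{-1/d'}\le1$ if $d\ge2$, and $r:=0$ if $d=1$. If $\tau_{k^*}\ge r$, choose $k:=k^*$. Otherwise choose the first $k$ with $\tau_k<r$. In both cases $\tau:=\tau_k$ satisfies $\tau\ge r/\kappa$.

The family $\mathcal F_k$ has at most $C\tau^{-d'}$ elements. After discarding at most half of its mass, we may therefore assume that all of its cells satisfy
$$\mu(F)\ge cm\tau^{d'}. \tag{8}$$
In particular, $M\mu(F)\ge cN\tau^{d'}\ge c\kappa\ge1$. These cells are the sets in the claim.

If $\tau\ge r$, the cells are spread. For a pair of points satisfying (6), the Lipschitz continuity of $e$ and $\tau\ge cm$ give
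$$|(U+e)(x)-(U+e)(\tilde x)|\ge(\kappa-C)\tau\ge m.$$
Such a pair is a certificate, and the claim follows. From now on let $\tau<r$, and fix a cell $F$.

*Step 2: Anchors.* The cell $F$ lies in a ball of radius $5\tau$ with some center $x_F$. Hence it lies in a box $R\subseteq X$ with sides at most $10\tau$, and we take $A_R:=(10\tau)^{d'}$. By (2), every $e$ with $\|e\|_{C^s}\le B_0$ can be written as $e=q+e_R$, where $q\in\mathcal P$ and
$$|\nabla q|\le C_2,\qquad|e_R|\le C_2\tau^s,\qquad|\nabla e_R|\le C_2\tau^{s-1}\qquad\text{on }R. \tag{9}$$
Put $A:=\max\{\tau^s,m\}\le1$ and $C_3:=C_2+1$. We call the first $L$ points drawn from $\mu_F$ the *anchors*. With probability at least $1/2$ they have the property in Theorem A.3, and we fix such anchors.

If $|U+e|<m/4$ at all anchors, then the polynomial $q$ from (9) belongs to
$$\mathcal Q:=\{q\in\mathcal P:\ |\nabla q|\le C_2\text{ on }R,\ |U+q|\le C_3A\text{ at the anchors}\}.$$
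If $\mathcal Q$ is empty, the anchors already form a certificate. Otherwise choose $q_0\in\mathcal Q$ and put $V:=U+q_0$. The set $\mathcal Q-q_0$ is compact. By Lemma A.1, it contains polynomials $q_1,\dots,q_J$, possibly repeated, such that
$$q-q_0=\sum_jc_jq_j\quad\text{with }|c_j|\le1\qquad\text{for every }q\in\mathcal Q. \tag{10}$$
The polynomials $V,q_1,\dots,q_J$ are bounded by $2C_3A$ at the anchors. By the choice of the anchors, they all satisfy this bound on a set $F'\subseteq F$ with $\mu(F')\ge\mu(F)/2$.

*Step 3: Close pairs.* Define
$$\varphi(x):=C_4^{-1}\big(q_1(x),\dots,q_J(x),\ \tau^{s-1}(x-x_F)\big),$$
where $C_4=C_4(d,s)$ is so large that $|\partial_1\varphi|\le1$ on $R$ and $|\varphi|\le A$ on $F'$. On $F'$ we also have $\partial_1V\ge K-C_2\ge K/2$ and $|V|\le KA$. So $F'$ is a cell of width $A$ for the new data $R,V,\varphi$, and (8) gives $\mu(F')\ge cmA_R$.

A second application of Lemma 5.3 yields disjoint spread cells in $F'$ of some width $\tau'\ge cm$. There are at most $C(A/m)^{d'}$ of them, and their total mass is at least $c\mu(F)$. By the Cauchy–Schwarz inequality, the two remaining points $x,\tilde x$ fall into the same cell with probability at least $c(m/A)^{d'}$. Given this, they satisfy (6) for the width $\tau'$ with probability at least $1/2$.

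Assume that this happens, and let $e$ satisfy $|U+e|<m/4$ at all anchors. We have $U+e=V+(q-q_0)+e_R$. By (9) and (10), the increments of the last two summands between $x$ and $\tilde x$ are at most $C|\varphi(x)-\varphi(\tilde x)|\le C\tau'$. Consequently,
$$|(U+e)(x)-(U+e)(\tilde x)|\ge(\kappa-C)\tau'\ge m,$$
and the $L+2$ points form a certificate. Finally, $\tau<r$ implies
$$(m/A)^{d'}\ge\min\{1,m^{d'}r^{-sd'}\}\ge K^{-sd'}\min\{1,m^{d'}N^s\}.$$
This proves the claim. □

*Proof of Theorem 3.3.* Since $\omega_D\le\sqrt d$, it suffices to consider large $n$. With probability at least $1-e^{-cn}$, the points $x_1,\dots,x_n$ contain a Poisson process with intensity $n\nu/2$, obtained by taking an initial part of Poisson length. After rescaling a dyadic cube $Q$ of side $h$, the points of this process in $Q$ have intensity $M\rho_Q$, where $M:=Gnh^d/2$. Put
$$\bar m(h):=\max\Big\{(nh^{2s+d})^{-1/3},\ \big((nh^d)^s\,nh^{2s+d}\big)^{-1/(s+d+2)}\Big\}.$$
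If $m>K^{sd'+3}\bar m(h)$ in Theorem 5.4, then for large $n$
$$m^2Z=K^{-sd'-1}\min\{Mm^3,\ M^{s+1}m^{s+d+2}\}>Kh^{-2s}.$$
In particular, $Z\ge K$.

We apply Theorem 5.4 to all dyadic cubes of side $h\in[h_n,1]$, all polynomials in $\mathcal P$ with integer coefficients bounded by $2h^{-s}$, and all coordinates and signs for which $m$ exceeds this threshold. The number of cases is polynomial in $n$. So all conclusions hold simultaneously with probability at least $1-n^Ce^{-K}$.

For $f\in\mathcal K_D$, the sum of $f_Q^2$ over the rescaled points is at most $h^{-2s}$. On the above event, (4) thus shows that each of the sets $\{\pm\partial_iU_f\ge K\}$ has $\rho_Q$-mass at most $K^{sd'+3}\bar m(h)$. Lemma 5.2 now gives
$$\nu\big(\omega_D>C_*Kh^{s-1}\big)\le CK^{sd'+3}\,\bar m(h).$$
The function $h^{p(s-1)}\bar m(h)$ is a maximum of two powers of $h$, so it is largest at $h=1$ or $h=h_n$. Since $\bar m(h_n)\le1$ and $\bar m(1)=\max\{n^{-1/3},n^{-(s+1)/(s+d+2)}\}$, it is bounded by $Cn^{-a}$. Lemma 5.1 and (5) yield
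$$\mathcal R_{n,P}(\hat g)\le C\,\mathbb E\int\omega_D^p\,\mathrm d\nu\le Cn^{\varepsilon(p+sd'+3)}\,n^{-a}\log n.$$
As $\varepsilon\in(0,1)$ was arbitrary, the theorem follows. □

### Lower Rates

We first study a local model, for which we assume $d\ge2$. Fix $k_0\in\mathbb N$ and $\gamma\in(0,1)$. Constants may now depend on these two numbers. Let $\mathcal U$ be the space of polynomials on $\mathbb R^{d'}$ of degree at most $k_0$, normed by the sum of the absolute values of the coefficients.

The next lemma writes a truncated Lagrange polynomial as a mixture of terms in which the interpolation nodes are separated.

**5.5 Lemma (Separated Interpolation).** *Let $1\le i\le k\le k_0$ and $t\in(0,1]$. There are a function $\chi_i:([0,1]^{d'})^k\to[0,1]$ and a complex measure $\Lambda_i$ on tuples $(g_1,\dots,g_k,v)$, where the $g_j$ are complex functions on $[0,1]^{d'}$ with $|g_j|\le1$ and $v\in\mathcal U$ is a monomial, such that*
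$$\|1-\chi_i\|_{L_2}^2\le Ct^{d'-\gamma},\qquad\|\Lambda_i\|\le Ct^{-1-\gamma},$$
*and, for all distinct $w_1,\dots,w_k$ and all $l\le k$,*
$$\int v(w_l)\prod_{j=1}^kg_j(w_j)\,\mathrm d\Lambda_i=\chi_i(w_1,\dots,w_k)\,\mathbf 1_{\{l=i\}}. \tag{11}$$

*Proof.* For $k=1$ take $\chi_1=g_1=v=1$. For $k\ge2$, put $\Delta_j:=w_i-w_j$, and let $\Omega$ be the set of all $(b_j)_{j\ne i}\in(0,\infty)^{k-1}$ with $\prod_j\max\{1,b_j\}\le t^{-2}$. Define
$$H(w):=\int_\Omega\prod_{j\ne i}\langle w-w_j,\Delta_j\rangle\,e^{-b_j|\Delta_j|^2}\,\mathrm db,\qquad\chi_i:=H(w_i).$$
Then $H(w_l)=0$ for $l\ne i$. If the $E_j$ are independent standard exponential variables, $1-\chi_i$ is the probability that $\prod_j\max\{1,E_j|\Delta_j|^{-2}\}>t^{-2}$. Since $|\Delta|^{-(d'-\gamma)}$ is locally integrable on $\mathbb R^{d'}$, Markov's inequality with exponent $(d'-\gamma)/2$ gives $\int(1-\chi_i)\le Ct^{d'-\gamma}$. This proves the first bound.

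For a standard Gaussian vector $\zeta$ in $\mathbb R^{d'}$ we have
$$\Delta\,e^{-b|\Delta|^2}=\frac1{\mathrm i\sqrt{2b}}\,\mathbb E\big(\zeta\,e^{\mathrm i\sqrt{2b}\langle\zeta,\Delta\rangle}\big).$$
Insert this into $H$, use that the exponential of $\Delta_j=w_i-w_j$ factorizes, and expand the inner products in coordinates. This writes $H(w)$ as a mixture of terms $v(w)\prod_jg_j(w_j)$ of the required form. The total variation of the mixture is at most
$$C\int_\Omega\prod_{j\ne i}b_j^{-1/2}\,\mathrm db\le Ct^{-1-\gamma}\Big(\int_0^\infty b^{-1/2}\max\{1,b\}^{-(1+\gamma)/2}\,\mathrm db\Big)^{k-1}\le Ct^{-1-\gamma}.\qquad\square$$

Equip $\Xi:=[0,1]^{d'}\times[0,1]\times\{-1,1\}$ with the uniform distribution, and write its points as $\xi=(w,z,y)$. Let $\Theta$ be the set of pairs $\theta=(\varrho,u)$, where $\varrho:[0,1]^{d'}\times[0,1]\to[1,3]$ is Borel and $u\in\mathcal U$ satisfies $\|u\|\le1$. For $\delta,A\in(0,1/4]$ and $\beta\in\{0,1\}$ we consider
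$$\eta_{\beta,\theta}(w,z,y):=\varrho(w,z)\big(1+y(\beta\delta z+Au(w))\big)\in[1/2,9/2].$$
Here $\varrho$ plays the role of the local design, $\beta\delta z$ is the signal, and $Au$ is a tangential nuisance function.

**5.6 Lemma (Moment Matching).** *There is a $c_*>0$ with the following property. If $t\in(0,1]$ and $\delta\le c_*At^{1+\gamma}$, then there are finitely supported probability measures $\pi_0,\pi_1$ on $\Theta$ such that*
$$\big\|\mathbb E_{\pi_1}\eta_{1,\theta}^{\otimes k}-\mathbb E_{\pi_0}\eta_{0,\theta}^{\otimes k}\big\|_{L_2(\Xi^k)}\le C\delta\,t^{(d'-\gamma)/2},\qquad k=1,\dots,k_0.$$

*Proof.* For $\beta=0,1$, consider the convex hull of the vectors $(\eta_{\beta,\theta}^{\otimes k})_{k\le k_0}$, $\theta\in\Theta$, in the Hilbert space $\bigoplus_{k=1}^{k_0}L_2(\Xi^k)$. We have to bound the distance between these two convex sets. Let $(\Phi_k)_k$ be a unit vector with symmetric components, and put
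$$\Psi_\beta(\theta):=\sum_{k=1}^{k_0}\langle\Phi_k,\eta_{\beta,\theta}^{\otimes k}\rangle,\qquad O:=\sup_\Theta\Psi_0-\inf_\Theta\Psi_0.$$
By the separation theorem, it suffices to prove $\inf\Psi_1\le\sup\Psi_0+C\delta t^{(d'-\gamma)/2}$. This follows if we show
$$|\Psi_1(\theta)-\Psi_0(\theta)|\le O+C\delta\,t^{(d'-\gamma)/2}\qquad\text{for all }\theta\in\Theta. \tag{12}$$

Fix $\theta=(\varrho,u)\in\Theta$, and abbreviate $\varrho_j:=\varrho(w_j,z_j)$ and $H_j:=1+y_jAu(w_j)$. By symmetry,
$$\Psi_1(\theta)-\Psi_0(\theta)=\sum_{k=1}^{k_0}\sum_{l=1}^k\binom kl\delta^l\int\Phi_k\,W_{k,l},\qquad W_{k,l}:=\prod_{j\le k}\varrho_j\prod_{j\le l}y_jz_j\prod_{j>l}H_j.$$
If we replace $W_{k,l}$ by $\chi_1\cdots\chi_lW_{k,l}$, the sum changes by at most $C\delta t^{(d'-\gamma)/2}$. This follows from the Cauchy–Schwarz inequality and Lemma 5.5.

The map $\Psi_0$ is a polynomial of degree at most $2k_0$ on the product of $\mathcal U$ with the bounded Borel functions. For the maximum of the two norms, $\Theta$ is the unit ball around $(2,0)$. Differentiate $\Psi_0$ at the point $(0,u)$, in the directions $\tilde g_1,\dots,\tilde g_k$ with respect to $\varrho$ and in the directions $v_1,\dots,v_l$ with respect to $u$. Only the $k$-th summand of $\Psi_0$ contributes, and the derivative equals
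$$k!\,A^l\int\Phi_k\prod_{j\le k}\tilde g_j(w_j,z_j)\sum_\iota\prod_{i\le l}y_{\iota(i)}v_i(w_{\iota(i)})\prod_{j\notin\operatorname{ran}\iota}H_j, \tag{13}$$
where $\iota$ runs over the injections from $\{1,\dots,l\}$ to $\{1,\dots,k\}$. By Lemma A.4, the modulus of (13) is at most $CO$ whenever $|\tilde g_j|\le3$ and $\|v_i\|\le1$. By multilinearity, this extends to complex $\tilde g_j$.

For $i=1,\dots,l$, let $(g_{i,1},\dots,g_{i,k},v_i)$ be the integration variable of $\Lambda_i$. Choose
$$\tilde g_j(w,z):=\varrho(w,z)\,z^{\mathbf 1_{\{j\le l\}}}\prod_{i\le l}g_{i,j}(w),$$
and integrate (13) with respect to $\Lambda_1\otimes\dots\otimes\Lambda_l$. By (11), all injections except $\iota(i)=i$ drop out, and the result is $k!\,A^l\int\Phi_k\,\chi_1\cdots\chi_lW_{k,l}$. Therefore
$$\delta^l\,\Big|\int\Phi_k\,\chi_1\cdots\chi_lW_{k,l}\Big|\le C\Big(\frac{\delta}{At^{1+\gamma}}\Big)^lO\le Cc_*O$$
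for $c_*\le1$. A sufficiently small $c_*$ now gives (12). □

**5.7 Lemma (Poisson Mixtures).** *In the situation of Lemma 5.6, let $\lambda\in(0,1]$, and let $\mathbb Q_\beta$ be the law of a Poisson process on $\Xi$ with intensity $\lambda\eta_{\beta,\theta}$, where $\theta\sim\pi_\beta$. Then the squared Hellinger distance satisfies*
$$\mathcal H^2(\mathbb Q_0,\mathbb Q_1)\le C\big(\lambda\delta^2t^{d'-\gamma}+\lambda^{k_0+1}\big).$$

*Proof.* With $j_{\beta,k}:=\mathbb E_{\pi_\beta}\big(e^{-\lambda\int\eta_{\beta,\theta}}\,\eta_{\beta,\theta}^{\otimes k}\big)$ we have
$$\mathcal H^2(\mathbb Q_0,\mathbb Q_1)=\sum_{k\ge0}\frac{\lambda^k}{k!}\int\big(\sqrt{j_{1,k}}-\sqrt{j_{0,k}}\big)^2.$$
The terms with $k>k_0$ sum to at most $C\lambda^{k_0+1}$. For $k\le k_0$ we have $j_{\beta,k}\ge c$, so the integral is at most $C\|j_{1,k}-j_{0,k}\|_{L_2}^2$.

Expand the exponential up to order $k_0-k$. Each resulting term is a partial integral of a moment function of order at most $k_0$. Writing $\Delta:=\delta t^{(d'-\gamma)/2}$, we obtain from Lemma 5.6
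$$\|j_{1,k}-j_{0,k}\|_{L_2}\le C(\Delta+\lambda^{k_0-k+1}),\qquad1\le k\le k_0.$$
For $k=0$ the constant terms cancel, so that $|j_{1,0}-j_{0,0}|\le C(\lambda\Delta+\lambda^{k_0+1})$. Summing over $k$ proves the lemma. □

*Proof of Theorem 3.4 and of the lower bound in Theorem 3.5.* We treat the three exponents in turn. The first two bounds use a single design and therefore also hold if the design is known.

*The first exponent.* The uniform distribution belongs to $\mathfrak N$, and Gaussian noise of small variance satisfies Assumption 3.2(iii). Hence the bound $cn^{-p(s-1)/(2s+d)}$ is the classical lower bound of Stone [13].

*A family of distributions.* Write $x=(x^{(1)},x')$ and put $b_0:=1-1/G$. Let $\psi_0$ be a smooth function with values in $[0,1]$ that equals $1$ on $[0,b_0/2]$ and $0$ on $[b_0,1]$. Let $0<\delta\le b_0/3$ and $1/r\in\mathbb N$.

Divide $[0,1]^{d'}$ into $r^{-d'}$ cubes of side $r$, indexed by $j$. Let $w_j=w_j(x')$ be the affine coordinate that maps the concentric cube of side $r/2$ onto $[0,1]^{d'}$. Fix a smooth $\psi$ that equals $1$ on $[0,1]^{d'}$ and has compact support in $(-1/2,3/2)^{d'}$. For $\beta\in\{0,1\}$ and parameters $\theta_j=(\varrho_j,u_j)\in\Theta$, define
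$$f(x):=\frac\sigma2\,\psi_0(x^{(1)})\Big(\beta c_0x^{(1)}+A\sum_j\psi(w_j)u_j(w_j)\Big),\qquad A:=c_1r^s.$$
The summands have disjoint supports. For sufficiently small constants $c_0,c_1\in(0,1/4]$ we thus have $\|f\|_{C^s}\le B$ and $|f|\le\sigma/4$. We let the response take the values $\pm\sigma/2$ with conditional mean $f$. Then Assumption 3.2(iii) holds.

Let $\Gamma$ be the union of the boxes $\{x^{(1)}\le\delta,\ w_j\in[0,1]^{d'}\}$. Its volume is $2^{-d'}\delta$. Define $\tilde\rho:=\varrho_j(w_j,x^{(1)}/\delta)/3$ on the $j$-th box, $\tilde\rho:=G$ on $\{x^{(1)}\ge b_0\}$, and $\tilde\rho:=0$ elsewhere. The integral of $\tilde\rho$ lies in $[1,2]$. Its normalization is therefore a design in $\mathfrak N$ whose density is at least $1/6$ on $\Gamma$. So we have constructed distributions in $\mathfrak P$.

On $\Gamma$ we have $\partial_1f=\beta c_0\sigma/2$. Given a learning method $g$, we test $\beta$ by choosing the constant, $0$ or $c_0\sigma/2$, that is closer to $g_{D,1}$ in $L_p(\Gamma,\mathrm dx)$. If this test errs, the loss (1) is at least $c\delta$. Consequently,
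$$\text{if the two error probabilities of every test sum to at least }1/2,\text{ the minimax risk is at least }c\delta. \tag{14}$$
This holds for arbitrary priors on the parameters $\theta_j$ under the two hypotheses.

*The second exponent.* Take $r=1$, $\varrho_j=2$ and $u_j=0$. For $d=1$ there are no tangential coordinates, and $\Gamma=[0,\delta]$. Both hypotheses have the same design, and the Kullback–Leibler divergence between the laws of $D$ is at most $Cn\delta^3$. With $\delta=cn^{-1/3}$ for a small $c$, Pinsker's inequality and (14) give the bound $cn^{-1/3}$. This completes the proof of Theorem 3.5.

*The third exponent.* We may assume $\frac{s+1}{s+d+2}<\frac13$, and in particular $d\ge2$. Fix $b$ strictly between these two numbers and put $\delta:=n^{-b}$. For a $\gamma\in(0,1)$ chosen below and an integer $k_0>1/\gamma$, define $r$, $\lambda$ and $t$ by
$$r^{-1}:=\big\lceil(n^{1+\gamma}\delta)^{1/d'}\big\rceil,\qquad\lambda:=\tfrac23n\delta(r/2)^{d'}\asymp n^{-\gamma},\qquad c_0\delta=c_*At^{1+\gamma}.$$
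Up to constants, $t$ and $n\delta^3t^{d'-\gamma}$ are powers of $n$ whose exponents depend continuously on $\gamma$. At $\gamma=0$ the second quantity becomes $n^{s+1}\delta^{s+d+2}$, which is a negative power of $n$. Since $n\delta^3$ is a positive power, $t$ is then a negative power as well. We can therefore fix $\gamma>0$ such that
$$t\to0\qquad\text{and}\qquad n\delta^3t^{d'-\gamma}\to0.$$
Moreover, $n\delta\lambda^{k_0}\to0$ by the choice of $k_0$.

Apply Lemma 5.6 with $c_0\delta$ in place of $\delta$. Under hypothesis $\beta$, draw the $\theta_j$ independently from $\pi_\beta$. Suppose that we observe a Poisson process with intensity $2n\tilde\rho$, marked with the responses. Its restrictions to the $r^{-d'}$ boxes are independent, and in local coordinates each has the law $\mathbb Q_\beta$. The remaining points lie in $\{x^{(1)}\ge b_0\}$, where $f=0$. They are independent of the boxes and have the same law under both hypotheses.

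By Lemma 5.7 and the subadditivity of $\mathcal H^2$ for product measures, the squared Hellinger distance between the two hypotheses is at most
$$Cr^{-d'}\big(\lambda\delta^2t^{d'-\gamma}+\lambda^{k_0+1}\big)\le C\big(n\delta^3t^{d'-\gamma}+n\delta\lambda^{k_0}\big)\to0.$$
Since $\int\tilde\rho\ge1$, the process has at least $n$ points with probability tending to one, uniformly in the parameters. Given the parameters and this event, $n$ of its points in random order form a sample from the distribution constructed above. Thus every test based on $D$ has error probabilities that sum to at least $1-o(1)$, uniformly over all tests.

By (14), the minimax risk is at least $cn^{-b}$. As $b$ can be chosen arbitrarily close to $\frac{s+1}{s+d+2}$, Theorem 3.4 follows. □

## A. Appendix

**A.1 Lemma (Auerbach Basis).** *A non-empty compact subset of a $J$-dimensional vector space contains at most $J$ elements such that each of its elements is a linear combination of these with coefficients in $[-1,1]$.*

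*Proof.* Among the bases of its span that are contained in the set, choose one whose determinant has maximal modulus, and apply Cramer's rule. □

A semialgebraic set in $\mathbb R^k$ has *complexity at most $r$* if $k\le r$ and it is a Boolean combination of at most $r$ polynomial inequalities of degree at most $r$. By the Tarski–Seidenberg theorem, first-order definitions of bounded size preserve bounded complexity, whatever the coefficients are. This includes images under polynomial maps of bounded degree, which do not increase the dimension. The next result can be found in Yomdin and Comte [14, Chapter 5].

**A.2 Theorem (Covering Semialgebraic Sets).** *Let $E$ be a semialgebraic set of dimension at most $d'$ and complexity at most $r$, and let $0<\tau'\le\tau$. Then the intersection of $E$ with a ball of radius $\tau$ can be covered by $C(r)(\tau/\tau')^{d'}$ balls of radius $\tau'$.*

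The sets $\{|q|>t\}$, where $q\in\mathcal P$ and $t\ge0$, form a class of finite VC dimension. The $\varepsilon$-net theorem, see Blumer et al. [3], therefore takes the following form.

**A.3 Theorem (Polynomial Nets).** *For every accuracy $\eta>0$ there is an $L=L(d,s,\eta)$ with the following property. For every probability measure on $X$, a sample of $L$ independent points meets, with probability at least $1/2$, all sets $\{|q|>t\}$ with $q\in\mathcal P$ and $t\ge0$ that have measure at least $\eta$.*

**A.4 Lemma (Derivatives of Polynomials).** *Let $\Psi$ be a polynomial of degree at most $k$ on a real normed space, and assume $|\Psi-\Psi(\theta_0)|\le O$ on the unit ball around $\theta_0$. Then*
$$|\partial_{h_1}\cdots\partial_{h_l}\Psi(\theta)|\le C(k)\,O\,\|h_1\|\cdots\|h_l\|$$
*for all $1\le l\le k$ and all $\theta$ with $\|\theta-\theta_0\|\le2$.*

*Proof.* We may assume $\|h_i\|=1$. The polynomial
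$$(t_0,\dots,t_l)\mapsto\Psi\Big(\theta_0+t_0(\theta-\theta_0)+\sum_it_ih_i\Big)-\Psi(\theta_0)$$
is bounded by $O$ on the cube $\{\max_i|t_i|\le1/(l+2)\}$. The assertion follows because all norms on the polynomials of degree at most $k$ in $l+1$ variables are equivalent. □
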